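\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\hd}{herdisc}

\begin{document}

\title{Approximate Rounding of Equality Constraints with a Concave Binary Penalty: Worst-Case Bounds and Smaller Errors on Random Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-order heuristics for binary integer programs often combine the concave penalty $\rho\ip{x,\one-x}$ with Bernoulli sampling. We show that these two tools round a fractional solution of $m$ linear equations in $n$ variables with provably small violation.
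First, for any matrix, we double the penalty and descend at each stage to an arbitrary local minimizer. With suitable violation measures, this matches the orders of the hereditary discrepancy bounds of Bansal and Larsen, and gives error $6\sqrt m$ when the entries lie in $[-1,1]$.
Second, we anchor the penalty at one Bernoulli sample. Suppose that the entries are i.i.d., nonconstant and have all moments finite, that $Cm\le n\le\mathrm{poly}(m)$, and that the fractional point is sufficiently interior. Then, with high probability, every local minimizer of one explicit function is binary and has error $O(\sqrt{m/\log(n/m)})$, and a binary point with this error can be found in polynomial time. The best earlier polynomial-time bound known to us is $O(\sqrt m)$.
Third, for Gaussian entries and small fixed $m/n$, a first-order method attains this order in $O(\log m)$ parallel rounds with linear total work. For small fixed margin $\kappa$, it solves the symmetric binary perceptron up to density $(4/\pi^2-o(1))\kappa^2\log(1/\kappa)$. This closes, up to a constant factor, the gap between the earlier order $\kappa^2$ and the overlap gap barrier for stable algorithms.
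\end{abstract}

\section{Introduction}

Matrix-vector products and independent sampling run well on GPUs, and several recent heuristics for binary integer programs (BIPs) use little else. Consider the problem
\begin{equation}\label{eq:bip}
\min_{x\in\{0,1\}^n}\ f(x):=\ip{x,Qx}+\ip{c,x}\quad\text{s.t.}\quad Ax\ge b,\quad Bx=d,
\end{equation}
where $B\in\R^{m\times n}$ is nonzero and, without loss of generality, $Q$ has zero diagonal. The GFORS framework of Wei and Liang~\cite{WL} adds the penalty $\rho\ip{x,\one-x}$ to the relaxation, increases $\rho$ during a first-order method, and draws Bernoulli samples from the iterates.

Equality constraints are the main obstacle for this approach. The feasibility bound in~\cite{WL} needs slack above $\eta\sqrt{(\log m)/2}$ for $m$ rows of Euclidean norm at most $\eta$, so it says nothing about equations. On a dense random system, a sample from an interior point indeed misses by about $\sqrt{n\log m}$. The remedies in~\cite{WL} require total unimodularity or a sampler written for the problem, and the penalty schedule is left as a heuristic.

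Exact feasibility is NP-hard, so we ask how small the violation can be made. Given $p\in[0,1]^n$ with $Bp=d$, we seek a binary $x$ with small $\|Bx-d\|$. We study three procedures.

\begin{itemize}
\item \emph{Penalty Continuation:} Add the binary penalty to a smooth measure of violation, and double $\rho$ between local solves (Section~\ref{sec:cont}).
\item \emph{Sample-Anchored Penalty:} Draw one Bernoulli sample from $p$, and also penalize the distance to it. One local solve then suffices when the columns of $B$ are well spread (Sections~\ref{sec:anchor} and~\ref{sec:random}).
\item \emph{Block First-Order Updates:} Start at the sample, and flip in parallel those variables of a block whose gradient overcomes the penalty (Section~\ref{sec:impl}).
\end{itemize}

The last two procedures improve on the usual $\sqrt m$ error for a simple reason. Once every variable has a value, a method may skip almost all columns. A small fraction of the $n$ random columns have inner product of order $\tau=\sqrt{\log(n/m)}$ with the direction of the residual $y$. Flipping one of them with the right sign changes $\|y\|_2^2$ by about $-2\tau\|y\|_2+m$. Progress therefore continues until $\|y\|_2\approx m/\tau$, which is $\sqrt m/\tau$ per row. The binary penalty acts as the threshold that selects these columns.

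\subsection{Related Literature}

\paragraph{Concave penalties and feasibility pumps.}
Exact concave penalties go back to Raghavachari~\cite{Rag}, and convex-to-concave paths are common in graph matching~\cite{ZBV}. Exactness concerns global minimizers. The GPU method of~\cite{PDBO} provably approaches a binary point of an unconstrained problem, but its analysis does not bound the quality of that point. Penalizing the $\ell_1$ distance to a rounded point is the idea of the feasibility pump~\cite{FGL}, which has concave variants~\cite{DLR} and a recent GPU implementation~\cite{PDFP}. Our anchored function is one such subproblem, with a barrier and specific weights.

\paragraph{Discrepancy algorithms.}
Spencer's theorem~\cite{Spe} gives error $O(\sqrt m)$ for bounded entries, and was made algorithmic in~\cite{Ban,LM}. Bansal~\cite{Ban} comes within a logarithmic factor of the hereditary discrepancy by semidefinite programming. Larsen~\cite{Lar} obtains the factor $O(\sqrt{\log n})$ in the Euclidean norm from eigenvectors. Pesenti and Vladu~\cite{PV} follow directions of low curvature of a regularized maximum, and we use their regularizer and curvature estimate. These algorithms prescribe the steps and freeze a variable once it is integral. Random anchors and random objectives appear in the convex partial coloring methods of~\cite{Rot,ES}.

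\paragraph{Random systems.}
The symmetric binary perceptron~\cite{APZ} asks for $z\in\{\pm1\}^n$ with $\|Bz\|_\infty\le\kappa\sqrt n$, where $B$ is standard Gaussian with $m=\lfloor\alpha n\rfloor$ rows. This is our rounding problem at $p=\one/2$. For small $\kappa$, the best algorithmic density known to us is of order $\kappa^2$, from the barrier method of Bansal and Spencer~\cite{BS}. That order is optimal for online algorithms~\cite{GKPX2}. Gamarnik, K\i z\i lda\u g, Perkins and Xu~\cite{GKPX} use an overlap gap property to exclude stable algorithms above a constant multiple of $\kappa^2\log(1/\kappa)$. The same scale arises in the local entropy calculations of~\cite{BEKZ}, and~\cite{VV} gives hardness results from lattice assumptions.

Correcting a residual with successive blocks of columns is due to Kim and Roche~\cite{KR}; see also~\cite{ALS}. Repairing a complete assignment by a few flips was analyzed for a fixed number of rows in~\cite{DF,KAK}.

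\subsection{Contributions}

\begin{itemize}
\item \emph{Discrepancy guarantees for arbitrary local solvers.} Theorem~\ref{thm:worst} holds for every descending sequence of local minimizers. The orders of its $\ell_2$ and $\ell_\infty$ bounds are known. The new point is that the penalty schedule alone enforces them.
\item \emph{A penalty with no bad local minimizers.} Under a spread condition on $B$ and $p$, Theorem~\ref{thm:anchor} shows that, with high probability, all local minimizers of the anchored function are binary and nearly feasible. It also bounds their objective values, and allows nonconvex $f$.
\item \emph{Error below $\sqrt m$ in polynomial time.} Theorem~\ref{thm:random} gives error $O(\sqrt{m/\log(n/m)})$ for interior $p$ and nonconstant i.i.d.\ entries with finite moments, when $Cm\le n\le\mathrm{poly}(m)$.
\item \emph{A parallel method at the overlap gap scale.} For Gaussian entries, interior $p$ independent of $B$, and small fixed $m/n$, Theorem~\ref{thm:fast} gives the leading constant $\pi/\sqrt8$ in $O(\log m)$ rounds.
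\end{itemize}

We write $B_i$ for the $i$th column of $B$, and $B_F$ for the submatrix with column set $F$. We set $P(x):=\ip{x,\one-x}$ and $L_f:=\max_{i}\max_{x\in[0,1]^n}|\partial_if(x)|$. For $u\in\R^m$, the averaged norm is $\|u\|_{(q)}:=(\frac1m\sum_j|u_j|^q)^{1/q}$. Logarithms are natural, and running times count arithmetic operations on real numbers. Section~\ref{sec:frame} analyzes the penalized functions, Section~\ref{sec:impl} gives the algorithms, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Penalty Rounding Framework}\label{sec:frame}

Throughout, $p\in[0,1]^n$ satisfies $Bp=d$, and $y=Bx-d$ is the residual of the current point $x$.

\subsection{Penalty Continuation Analysis}\label{sec:cont}

Let $\Phi:\R^m\to\R$ be convex and twice continuously differentiable, and define
\[
U_\rho(x):=\Phi(Bx-d)+\rho P(x),\qquad x\in[0,1]^n.
\]
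We say that $x$ satisfies the \emph{second-order condition} if $\nabla^2U_\rho(x)$ is positive semidefinite on the fractional coordinates of $x$. Every local minimizer does. Algorithm~\ref{alg:cont} leaves the local solver unspecified, and integral variables may become fractional again.

\begin{algorithm}[ht]
\caption{Penalty Continuation}\label{alg:cont}
\begin{algorithmic}
\State $x^{-1}\gets p$
\For{$t=0,1,2,\dots$}
\State $\rho_t\gets2^t\rho_0$
\State $x^t\gets$ any point with $U_{\rho_t}(x^t)\le U_{\rho_t}(x^{t-1})$ that satisfies the second-order condition
\State \textbf{if} $x^t$ is binary \textbf{then return} $x^t$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $r$ be the rank of $B$. The analysis depends on the curvatures
\[
\Lambda_k:=\sup_{y\in\R^m}\ \max_{|F|=k}\ \lambda_{\min}\big(B_F^\top\nabla^2\Phi(y)B_F\big).
\]

\begin{proposition}\label{prop:cont}
Let $\rho_0>0$ and $\Lambda_1<\infty$. Algorithm~\ref{alg:cont} stops no later than the first stage with $2\rho_t>\Lambda_1$, and its output satisfies
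\[
\Phi(Bx-d)\le\Phi(0)+\frac{\rho_0n}4+\frac14\sum_{k=1}^r\Lambda_k .
\]
\end{proposition}

Define the hereditary discrepancy $\hd_q(B):=\max_F\min_{\chi\in\{\pm1\}^F}\|B_F\chi\|_q$. Two choices of $\Phi$ give the following guarantees.

\begin{theorem}\label{thm:worst}
Let $x$ be any output of Algorithm~\ref{alg:cont}.
\begin{enumerate}
\item[(a)] Let $2\le q<\infty$ and $\varepsilon>0$. With $\Phi(y)=(\varepsilon^q+\|y\|_q^q)^{2/q}$ and $\rho_0=\varepsilon^2/n$,
\[
\|Bx-d\|_q\le\sqrt{\tfrac12(q-1)(1+\log r)}\ \hd_q(B)+2\varepsilon .
\]
The choice $q=2+2\log m$ gives $\|Bx-d\|_\infty\le O\big(\sqrt{\log(2m)\log(2r)}\big)\hd_\infty(B)+2\varepsilon$.
\item[(b)] Suppose $|B_{ji}|\le1$ for all $j,i$. With $\rho_0=1/n$ and
\[
\Phi(y)=\min_{s>\|y\|_\infty}\Big\{s+\sum_{j=1}^m\Big(\frac1{s-y_j}+\frac1{s+y_j}\Big)\Big\},
\]
we have $\|Bx-d\|_\infty\le6\sqrt m$.
\end{enumerate}
\end{theorem}

Hadamard matrices show that the order $\sqrt m$ in (b) cannot be improved in general. Smaller errors need an assumption on the columns.

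\subsection{Sample-Anchored Penalty Analysis}\label{sec:anchor}

Our assumption says that every direction is strongly correlated with enough fractional columns. Below, $C_0$ is the absolute constant of Lemma~\ref{lem:vc} in the appendix.

\begin{definition}
For $\tau>0$, the pair $(B,p)$ is \emph{$\tau$-spread} if $\|B_i\|_{(14)}\le1$ for all $i$, and every nonzero $u\in\R^m$ satisfies
\[
\sum_{i:\ |\ip{B_i,u}|\ge\tau\sqrt m\,\|u\|_{(7/4)}}\min\{p_i,1-p_i\}\ >\ 4C_0\sqrt{mn}.
\]
\end{definition}

The first requirement is a normalization, and it holds when the entries lie in $[-1,1]$. The quantity $\sqrt m\|u\|_{(7/4)}$ is at most $\|u\|_2$ and is much smaller for sparse $u$. This allows $\tau\gg1$ even for bounded entries.

Draw $\hat x_i\sim\mathrm{Bernoulli}(p_i)$ independently. Fix $\rho>0$ with $\rho\ge2L_f$, and set $\Delta:=50\sqrt m/\tau$ and $\phi(t):=t^2/(1-t^2)$. On the set $\{x\in[0,1]^n:\|Bx-d\|_\infty<\Delta\}$, define
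\begin{equation}\label{eq:V}
V(x):=f(x)+\frac{\rho\Delta^2}{10m}\sum_{j=1}^m\phi\Big(\frac{(Bx-d)_j}{\Delta}\Big)+\rho P(x)+3\rho\|x-\hat x\|_1 .
\end{equation}
The last term is affine on the cube, so $V$ is smooth. Its domain contains $p$ and its sublevel sets are compact, so it has a minimizer. Call a point of the domain \emph{near-stationary} if the derivative of $V$ is at least $-\rho/2$ in every direction $\pm e_i$ that stays in the cube.

\begin{theorem}\label{thm:anchor}
Let $(B,p)$ be $\tau$-spread. With probability at least $1-e^{-m}$ over $\hat x$, every near-stationary point $x$ of $V$ satisfies
\[
\partial_{ii}V(x)\le-\tfrac3{10}\rho\quad\text{for all }i,\qquad f(x)\le f(p)+(22C_0+1)L_f\sqrt{mn}.
\]
In particular, every local minimizer of $V$ is binary, obeys this objective bound, and satisfies
\[
\|Bx-d\|_\infty<50\sqrt m/\tau .
\]
\end{theorem}

Thus a fractional stationary point can be escaped along any of its fractional coordinates. No schedule or warm start is needed.

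\subsection{Sampling with Random Equality Constraints}\label{sec:random}

Random matrices are spread with $\tau$ of order $\sqrt{\log(n/m)}$. Their entries need not be centered, so uniform integer coefficients are covered.

\begin{theorem}\label{thm:random}
Let the entries of $B$ be independent copies of a fixed nonconstant random variable with all moments finite. There are constants $C,K,a_0>0$, depending only on its law, with the following property. Fix $\ell>1$, let $Cm\le n\le m^\ell$, and put $\omega=(m/n)^{1/5}$. With probability tending to one as $m\to\infty$, the pair $(B/K,p)$ is $a_0\sqrt{\log(n/m)}$-spread for all $p\in[\omega,1-\omega]^n$ simultaneously.

For each such $p$, form $V$ from $(B/K,d/K)$. Then, with probability at least $1-e^{-m}$ over $\hat x$, every local minimizer of $V$ is binary and satisfies
\[
\|Bx-d\|_\infty\le\frac{50K}{a_0}\sqrt{\frac m{\log(n/m)}} .
\]
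\end{theorem}

The point $p$ may depend on $B$, as it does when it comes from solving a relaxation.

\begin{remark}[Inequality constraints]
Append the rows of $A$ to $B$, with right-hand side $Ap$. If the stacked system meets the assumptions of one of the theorems, then $Ax\ge b$ holds exactly whenever each slack of $p$ is at least the corresponding error bound. In Theorem~\ref{thm:worst}, a linear objective can be controlled by appending it as one more row.
\end{remark}

\section{Implementation Details}\label{sec:impl}

\paragraph{\textsc{CoordinateSearch.}}
Theorem~\ref{thm:anchor} tolerates inexact stationarity, so a simple solver is enough. Let $1/h$ be an integer, and start at a point of the grid $h\mathbb Z^n\cap[0,1]^n$ nearest to $p$. Change one coordinate by $\pm h$ as long as some such move lowers $V$ by at least $\rho h^2/10$.

\begin{proposition}\label{prop:poly}
There is a choice $h=1/\mathrm{poly}(m,n)$ for which, on any $\tau$-spread pair, this search stops after $\mathrm{poly}(m,n)$ moves. On the event of Theorem~\ref{thm:anchor}, its output is binary and satisfies the residual and objective bounds of that theorem.
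\end{proposition}

\paragraph{\textsc{BlockStep.}}
For Gaussian matrices there is a much faster method. Let $x$ be binary, let $y'$ be a target for the residual, and put $e=y-y'$. When $x_i$ moves into the cube, the derivative of $\|Bx-d-y'\|_2+\rho P(x)$ is $\rho-\xi_i$, where
\[
\xi_i:=(2x_i-1)\ip{B_i,e}/\|e\|_2 .
\]
The descent coordinates are those with score $\xi_i>\rho$. A block step flips just enough of them to cancel $e$. It uses two matrix-vector products and a prefix sum, and we count it as one round.

\paragraph{\textsc{Match} and \textsc{Clip.}}
A block step replaces $e$ by nearly Gaussian noise, so the target should absorb noise as cheaply as possible. We use the density $\Delta^{-1}\cos^2(\pi t/(2\Delta))$, which has the least Fisher information among densities supported on $[-\Delta,\Delta]$~\cite{Bic}. Let $\bar y\in\R^m$ list its quantiles at the levels $(j-\frac12)/m$. Then $\textsc{Match}(y)$ is a rearrangement of $\bar y$ nearest to $y$, found by sorting. The map $\textsc{Clip}(y,\Delta')$ projects $y$ onto $[-\Delta',\Delta']^m$. In Algorithm~\ref{alg:fast}, $\Psi$ is the upper tail function of the standard normal law, and $\Delta$ is chosen anew.

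\begin{algorithm}[ht]
\caption{Sampling Followed by Block First-Order Updates}\label{alg:fast}
\begin{algorithmic}
\State Parameters: $\bar\rho=(1-\varepsilon)\sqrt{2\log(1/\alpha)}$;\ \ $\Delta=(1+\varepsilon)\pi\sqrt m/(2\bar\rho)$;\ \ $R_0=(\varepsilon\Delta/(7\sqrt m))^4$
\State $x\gets\hat x\sim\mathrm{Bernoulli}(p)$;\ \ $y\gets Bx-d$;\ \ $\Delta'\gets\Delta$
\State \textbf{while} $\|y\|_2>16m$ \textbf{do} $\textsc{BlockStep}(0,1)$ \Comment{Phase 1}
\State \textbf{while} $\|y-\textsc{Match}(y)\|_2>R_0m$ \textbf{do} $\textsc{BlockStep}(\textsc{Match}(y),\bar\rho)$ \Comment{Phase 2}
\While{$E:=\|y-\textsc{Clip}(y,\Delta')\|_2>\varepsilon\Delta$} \Comment{Phase 3}
\State $\textsc{BlockStep}(\textsc{Clip}(y,\Delta'),\bar\rho)$;\ \ $\Delta'\gets\Delta'+(mE)^{1/4}$
\EndWhile
\State \Return $x$
\Statex
\Function{BlockStep}{$y',\rho$}
\State $e\gets y-y'$
\State take the next $\lceil2\|e\|_2/(\rho\Psi(\rho+1))\rceil$ unused indices and mark them used (fail if too few remain)
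\State list those with $\xi_i>\rho$ in index order
\State flip the longest initial segment of the list whose scores sum to at most $\|e\|_2$, and update $y$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
For every $\varepsilon\in(0,\frac1{10}]$ and $\omega\in(0,\frac12]$ there is $\alpha_0>0$ such that the following holds for each fixed $\alpha\in(0,\alpha_0)$. Let $m=\lfloor\alpha n\rfloor$, let $B$ have independent standard normal entries, let $p\in[\omega,1-\omega]^n$ be independent of $B$, and let $d=Bp$. With probability tending to one as $n\to\infty$, Algorithm~\ref{alg:fast} returns a binary $x$ with
\[
\|Bx-d\|_\infty\le(1+5\varepsilon)\,\frac{\pi}{\sqrt8}\sqrt{\frac m{\log(1/\alpha)}},\qquad\|x-\hat x\|_1\le5\sqrt{mn}.
\]
It uses $O(\log m)$ rounds and, given the quantiles $\bar y$, a total of $O(mn)$ operations. The implied constants may depend on $\alpha$ and $\varepsilon$.
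\end{theorem}

\begin{corollary}\label{cor:sbp}
For every $c_0\in(0,4/\pi^2)$ there is $\kappa_0>0$ such that the following holds for all fixed $\kappa\in(0,\kappa_0)$ and $0<\alpha\le c_0\kappa^2\log(1/\kappa)$. Given a standard Gaussian $\lfloor\alpha n\rfloor\times n$ matrix $B$, Algorithm~\ref{alg:fast} with suitable $\varepsilon$ yields $z\in\{\pm1\}^n$ with $\|Bz\|_\infty\le\kappa\sqrt n$, with probability tending to one.
\end{corollary}

The online lower bound of~\cite{GKPX2} does not apply, because the algorithm computes $B\hat x-d$ before it fixes any variable. This one additional pass over the columns gains the factor $\log(1/\kappa)$.

\section{Conclusion}\label{sec:conc}

The binary penalty has rounding guarantees of its own. With a doubling schedule and a suitable violation measure, it meets the classical discrepancy bounds under any local solver. Combined with one Bernoulli sample, it goes below the $\sqrt m$ scale on wide random systems and reaches the order of the overlap gap barrier.

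Several limits remain. The results concern approximate feasibility, and the objective is compared with $f(p)$, not with the optimum of~\eqref{eq:bip}. They apply to the procedures above and not to the unmodified primal-dual iteration of~\cite{WL}. We report no experiments, and the gain is asymptotic in $n/m$. We have not shown that Algorithm~\ref{alg:fast} is stable in the sense of~\cite{GKPX}, or that the constant $4/\pi^2$ is optimal. Sparse systems, such as multi-index assignment constraints, would need a different spread condition.

\appendix
\section{Mathematical Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cont}}]
Let $x^t$ have $k_t$ fractional coordinates. For every nonempty set $F$ of these coordinates, the second-order condition gives $B_F^\top\nabla^2\Phi(Bx^t-d)B_F\succeq2\rho_tI$. Hence $k_t\le r$, and $\Lambda_k\ge2\rho_t$ for $1\le k\le k_t$. This proves the stopping claim.

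Since $\rho_{t+1}-\rho_t=\rho_t$ and $P(x^t)\le k_t/4$, the descent condition gives
\[
U_{\rho_0}(x^0)\le\Phi(0)+\rho_0n/4,\qquad U_{\rho_{t+1}}(x^{t+1})\le U_{\rho_t}(x^t)+\rho_tk_t/4 .
\]
Summing the geometric series,
\[
\sum_t\rho_tk_t\le\sum_{k=1}^r\ \sum_{t:\,2\rho_t\le\Lambda_k}\rho_t\le\sum_{k=1}^r\Lambda_k .
\]
The claim follows because $P=0$ at the output.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:worst}}]
(a) Put $S=\varepsilon^q+\|y\|_q^q$. Concavity of $S\mapsto S^{2/q}$ and H\"older's inequality give
\[
\ip{w,\nabla^2\Phi(y)w}\le2(q-1)S^{2/q-1}\sum_j|y_j|^{q-2}w_j^2\le2(q-1)\|w\|_q^2 .
\]
For $|F|=k$, test with the unit vector $\chi/\sqrt k$, where $\chi\in\{\pm1\}^F$ minimizes $\|B_F\chi\|_q$. This yields $\Lambda_k\le2(q-1)\hd_q(B)^2/k$. By Proposition~\ref{prop:cont},
\[
\|y\|_q^2\le\tfrac54\varepsilon^2+\tfrac12(q-1)(1+\log r)\hd_q(B)^2 .
\]
For $q=2+2\log m$, use $\|w\|_\infty\le\|w\|_q\le\sqrt e\,\|w\|_\infty$.

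(b) The curvature estimate follows~\cite{PV}. The function $\Phi$ is a partial minimum of a jointly convex function, and it is smooth by the implicit function theorem. Also $\Phi(y)\ge\|y\|_\infty$ and $\Phi(0)=2\sqrt{2m}$. At the optimal $s$, the numbers $w_j=(s-y_j)^{-2}+(s+y_j)^{-2}$ sum to one. Holding $s$ fixed gives a smooth upper bound on $\Phi$ that is tight at $y$. Therefore
\[
\nabla^2\Phi(y)\preceq2\,\mathrm{diag}\big((s-y_j)^{-3}+(s+y_j)^{-3}\big)\preceq2\,\mathrm{diag}(w_j^{3/2}).
\]
Let $|F|=k$. Fewer than $k/2$ rows have $w_j>2/k$, so their common kernel in $\R^F$ has dimension greater than $k/2$. Each row of $B_F$ has squared norm at most $k$. The trace of $B_F^\top\nabla^2\Phi(y)B_F$ on this kernel is thus at most $2k\sqrt{2/k}$, and $\Lambda_k\le4\sqrt{2/k}$. Since $r\le m$, Proposition~\ref{prop:cont} gives $\|y\|_\infty\le4\sqrt{2m}+\frac14\le6\sqrt m$.
\end{proof}

The next two proofs use a standard uniform deviation bound.

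\begin{lemma}\label{lem:vc}
There is an absolute constant $C_0$ such that each of the following holds with probability at least $1-e^{-2m}$, simultaneously for all open or closed halfspaces $H\subseteq\R^m$.
\begin{enumerate}
\item[(i)] For fixed $B$ and $p$, $\big|\sum_{i:B_i\in H}(\hat x_i-p_i)\big|\le C_0\sqrt{mn}$.
\item[(ii)] For i.i.d.\ columns, $\big|\#\{i:B_i\in H\}-n\Pr(B_1\in H)\big|\le C_0\sqrt{mn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a family $\mathcal S$ of subsets of $[n]$ with VC dimension at most $v\ge1$, and independent uniform signs $\epsilon_i$, one has $\E\sup_{S\in\mathcal S}|\sum_{i\in S}\epsilon_i|=O(\sqrt{vn})$~\cite[Section~8.3]{Ver}. Halfspaces have VC dimension $m+1$. By symmetrization, and the contraction principle in case (i), both suprema have expectation $O(\sqrt{mn})$. Changing one $\hat x_i$, or one column, changes the supremum by at most one. By the bounded differences inequality, it exceeds its mean by $\sqrt{mn}$ with probability at most $e^{-2m}$.
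\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:anchor}}]
Put $D=C_0\sqrt{mn}$. Since $Q$ has zero diagonal, $\E f(\hat x)=f(p)$. By bounded differences, $f(\hat x)\le f(p)+L_f\sqrt{mn}$ with probability at least $1-e^{-2m}$. Assume this event and the event of Lemma~\ref{lem:vc}(i). Together they have probability at least $1-2e^{-2m}\ge1-e^{-m}$.

Let $x$ be near-stationary, and define
\[
t_j=\frac{y_j}{\Delta},\qquad v_j=\frac{\rho\Delta}{10m}\phi'(t_j),\qquad a_i=\ip{B_i,v}.
\]
Write $x_i=\hat x_i-s_i\delta_i$, where $s_i=2\hat x_i-1$ and $\delta_i\in[0,1]$.

\emph{Step 1: the stationarity conditions.} We have $\partial V/\partial\delta_i=\theta_i-s_ia_i$, where
\[
\theta_i=3\rho+\rho(1-2\delta_i)-s_i\partial_if(x)\in[\tfrac32\rho,\tfrac92\rho].
\]
Near-stationarity therefore gives
\begin{equation}\label{eq:kkt}
\delta_i>0\ \Rightarrow\ s_ia_i\ge\rho,\qquad\qquad\delta_i<1\ \Rightarrow\ s_ia_i\le5\rho .
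\end{equation}
Let $G=\{i:|a_i|>5\rho\}$ and $W=\sum_{i\in G}|x_i-p_i|$. For $i\in G$, \eqref{eq:kkt} forces $x_i=0$ if $a_i>0$, and $x_i=1$ if $a_i<0$. Thus $a_i(x_i-p_i)\le-5\rho|x_i-p_i|$. For $i\notin G$, it gives $a_i(x_i-p_i)\le a_i(\hat x_i-p_i)-\rho\delta_i$. Since $t\phi'(t)\ge0$ and $y=B(x-p)$,
\begin{equation}\label{eq:main}
0\le\ip{v,y}=\sum_ia_i(x_i-p_i)\le\sum_{i\notin G}a_i(\hat x_i-p_i)-\rho\sum_{i\notin G}\delta_i-5\rho W .
\end{equation}

\emph{Step 2: the sample bounds the multiplier $v$.} The set $\{i:t<a_i\le5\rho\}$ is the difference of two nested halfspace sets. By Lemma~\ref{lem:vc}(i),
\[
\sum_{i:\,0<a_i\le5\rho}a_i(\hat x_i-p_i)=\int_0^{5\rho}\sum_{i:\,t<a_i\le5\rho}(\hat x_i-p_i)\,dt\le10\rho D .
\]
The terms with $-5\rho\le a_i<0$ obey the same bound. Hence \eqref{eq:main} gives
\begin{equation}\label{eq:budget}
\sum_{i\notin G}\delta_i+5W\le20D .
\end{equation}
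In particular, $\sum_{i\in G}\min\{p_i,1-p_i\}\le W\le4D$. If $\tau\sqrt m\|v\|_{(7/4)}>5\rho$, then every index in the spread condition for $u=v$ lies in $G$, which is a contradiction. Therefore
\[
\big\|(\phi'(t_j))_j\big\|_{(7/4)}\le\frac{10m}{\rho\Delta}\cdot\frac{5\rho}{\tau\sqrt m}=1 .
\]

\emph{Step 3: curvature.} We have $\phi'(t)=2t/(1-t^2)^2$ and $\phi''(t)=(2+6t^2)/(1-t^2)^3$. For $|t|\le\frac12$, $\phi''\le9$. For $\frac12\le|t|<1$, $\phi''\le8(1-t^2)^{-3}\le8|\phi'|^{3/2}$. H\"older's inequality with exponents $7/6$ and $7$ now gives
\[
\frac1m\sum_j\phi''(t_j)B_{ji}^2\le9\|B_i\|_{(2)}^2+8\big\|(\phi'(t_j))_j\big\|_{(7/4)}^{3/2}\|B_i\|_{(14)}^2\le17 .
\]
Since $\partial_{ii}f=0$, we obtain $\partial_{ii}V(x)\le\frac{17}{10}\rho-2\rho=-\frac3{10}\rho$. A local minimizer is near-stationary and has $\partial_{ii}V\ge0$ in each fractional coordinate, so it is binary. Its residual bound holds because it lies in the domain of $V$.

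\emph{Step 4: the objective.} By Lemma~\ref{lem:vc}(i),
\[
\sum_{i\in G}\delta_i=\sum_{i:\,a_i>5\rho}\hat x_i+\sum_{i:\,a_i<-5\rho}(1-\hat x_i)\le W+2D .
\]
With \eqref{eq:budget}, this gives $\|x-\hat x\|_1\le22D$. Hence $f(x)\le f(\hat x)+22L_fD$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:random}}]
Put $K=(1+\E B_{11}^{14})^{1/14}$. For every fixed integer $j\ge1$, the $2j$th central moment of $\|B_i\|_{(14)}^{14}$ is $O(m^{-j})$. Take $j>\ell$. Markov's inequality and a union bound show that, with probability tending to one, all columns satisfy $\|B_i\|_{(14)}\le K$.

For $u\ne0$ let $S_u=\ip{B_1-\E B_1,u}$. There is a constant $M$, depending only on the entry law, with $\E S_u^4\le M(\E S_u^2)^2$. By H\"older's inequality, $\E(\pm S_u)_+=\frac12\E|S_u|\ge\frac12(\E S_u^2/M)^{1/2}$. The Paley--Zygmund inequality then provides constants $a>0$ and $\theta\in(0,1)$ such that, for either sign,
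\begin{equation}\label{eq:pz}
\Pr(\pm S_u\ge a\|u\|_2)\ge\theta .
\end{equation}

Let $k=\lfloor\log(n/m)/(4\log(1/\theta))\rfloor$. For large $C$ we have $k\ge1$. Also $k=O(\log m)$ and $\theta^k\ge(m/n)^{1/4}$. Normalize $\sqrt m\|u\|_{(7/4)}=1$. We claim that, for either sign,
\begin{equation}\label{eq:tail}
\Pr\big(\pm S_u\ge a\sqrt k/2\big)\ge\theta^k .
\end{equation}
If $\|u\|_2\ge\sqrt k$, this follows from \eqref{eq:pz}. Otherwise we group coordinates as in~\cite{MS}. Let $u'$ consist of the $k$ largest coordinates of $u$ in absolute value. For large $m$,
\[
\sqrt m\|u'\|_{(7/4)}\le m^{-1/14}k^{4/7}\sqrt k\le\tfrac12 .
\]
Hence $\|u-u'\|_2\ge\sqrt m\|u-u'\|_{(7/4)}\ge\frac12$. Sort the coordinates of $u$ by decreasing absolute value, and deal them cyclically into $k$ groups. Each coordinate dominates the next $k$ in this order, so each group has squared norm at least $\|u-u'\|_2^2/k\ge1/(4k)$. Applying \eqref{eq:pz} independently to the $k$ groups proves \eqref{eq:tail}.

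Choose the sign in \eqref{eq:tail} to agree with that of $\ip{\E B_1,u}$. The event then defines a halfspace on which $|\ip{B_1,u}|\ge a\sqrt k/2$. By Lemma~\ref{lem:vc}(ii), simultaneously for all $u$, at least $n(m/n)^{1/4}-C_0\sqrt{mn}$ columns satisfy this inequality. For large $C$, their total weight $\sum\min\{p_i,1-p_i\}$ is at least
\[
\tfrac12\omega n(m/n)^{1/4}=\tfrac12(n/m)^{1/20}\sqrt{mn}>4C_0\sqrt{mn}.
\]
So $(B/K,p)$ is $\tau$-spread for every $\tau\le a\sqrt k/(2K)$, and this bound is at least $a_0\sqrt{\log(n/m)}$ for a suitable $a_0$. The last claim follows from Theorem~\ref{thm:anchor}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:poly}}]
The column normalization gives $|B_{ji}|\le m$ and $|\ip{B_i,u}|\le m\|u\|_{(7/4)}$. Hence $\tau\le\sqrt m$ and $\Delta\ge50$. If $h\le1/(mn)$, the starting point has $\|y\|_\infty\le1$, so its barrier term in \eqref{eq:V} is at most $\rho$. The other terms together vary by at most $4\rho n$ on the cube. Thus $V$ can decrease by at most $5\rho n$, and there are at most $50n/h^2$ moves.

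The barrier term is at most $5\rho n$ at every iterate, so $\phi(y_j/\Delta)\le mn$ and $1-(y_j/\Delta)^2\ge1/(1+mn)$. For $h\le1/(m^2n)$, half of this lower bound persists along every coordinate move. On these segments, the second and third partial derivatives of $V$ are therefore bounded in absolute value by $\rho M$, for a fixed polynomial $M=M(m,n)\ge1$. Take also $h\le1/(10M)$.

At termination, Taylor's formula shows that every feasible coordinate derivative is at least $-\rho h/10-\rho Mh/2\ge-\rho/2$. So the output is near-stationary. If $x_i$ were fractional, both of its moves would have been rejected. Adding the two inequalities would give
\[
\partial_{ii}V(x)\ge-\rho/5-\rho Mh/3>-\tfrac3{10}\rho,
\]
contrary to Theorem~\ref{thm:anchor}.
\end{proof}

We turn to Algorithm~\ref{alg:fast}. Condition on $p$ and $\hat x$, and put $\gamma=\hat x-p$ and $s_i=2\hat x_i-1$. Then $\omega\le|\gamma_i|\le1$. Put $\lambda=4\sqrt\alpha/\omega^2$, and take $\alpha_0$ small enough that $\lambda\le\varepsilon/16$, $\bar\rho\ge1$ and $\Delta\le\sqrt m$.

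Before a round, the \emph{history} consists of the initial residual $B\gamma$ and all columns of earlier blocks. It determines the set $J$ of unused indices, which is a suffix of $[n]$, and the sum $\eta=\sum_{i\in J}\gamma_iB_i$. It also determines the next block. By induction on the rounds, given the history, $(B_i)_{i\in J}$ are independent standard Gaussian vectors conditioned on the value of this sum.

\begin{lemma}\label{lem:step}
Consider a call $\textsc{BlockStep}(y',\rho)$ with $\rho\in\{1,\bar\rho\}$ whose block fits in $J$. Suppose that $|J|\ge n/2$, $\|\eta\|_2\le2\sqrt{mn}$ and $\|e\|_2\ge\varepsilon\Delta$. The new residual can be written as
\[
y^+=y'+\sigma g+\zeta,\qquad\sigma^2\le\|e\|_2/\rho,
\]
where $g\sim N(0,I_m)$ is independent of the history and of $\sigma$. With conditional probability $1-O(1/m)$, we have $\|\zeta\|_2\le2\lambda\|e\|_2$. At most $\|e\|_2/\rho$ variables are flipped.
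\end{lemma}

\begin{proof}
Let $u=e/\|e\|_2$ and $\Gamma=\sum_{i\in J}\gamma_i^2\ge\omega^2n/2$, so that $\|\eta\|_2/\Gamma\le\lambda$. Realize the conditional law as
\[
B_i=Z_i+\frac{\gamma_i}\Gamma\Big(\eta-\sum_{j\in J}\gamma_jZ_j\Big),\qquad i\in J,
\]
with independent $Z_i\sim N(0,I_m)$. The scores, and hence the flipped set $S$, depend only on the numbers $\ip{Z_i,u}$. Each flipped score exceeds $\rho$, so $|S|\le\|e\|_2/\rho$.

The variable $\Gamma^{-1}\sum_j\gamma_j\ip{Z_j,u}$ is $N(0,1/\Gamma)$. Thus, with probability $1-O(1/m)$, all scores satisfy $|\xi_i-s_i\ip{Z_i,u}|\le1$ and $\xi_i\le\log m$. The number of block indices with $s_i\ip{Z_i,u}>\rho+1$ is binomial, with mean at least $2\|e\|_2/\rho=\Omega(\sqrt m)$. By a Chernoff bound, it is at least $\|e\|_2/\rho$ with probability $1-e^{-\Omega(\sqrt m)}$. On these events the listed scores sum to more than $\|e\|_2$. The component of
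\[
y^+-y'=e-\sum_{i\in S}s_iB_i
\]
along $u$ therefore lies in $[0,\log m]$.

The components of the $Z_i$ orthogonal to $u$ are independent of the scores. Given the scores, the component of $y^+-y'$ orthogonal to $u$ is thus Gaussian. Its mean has norm at most $|S|\|\eta\|_2/\Gamma\le\lambda\|e\|_2$. Its covariance is $\sigma^2(I-uu^\top)$, where
\[
\sigma^2=|S|-\Gamma^{-1}\Big(\sum_{i\in S}s_i\gamma_i\Big)^2\le|S| .
\]
Complete the centered part to $\sigma g$ with an independent standard normal variable along $u$, and subtract the added term in $\zeta$. With probability $1-O(1/m)$,
\[
\|\zeta\|_2\le\lambda\|e\|_2+(1+\sigma)\log m .
\]
This is at most $2\lambda\|e\|_2$ for large $m$, since $\sigma\le\|e\|_2^{1/2}$ and $\|e\|_2=\Omega(\sqrt m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fast}}]
Each suffix sum $\sum_{i\ge k}\gamma_iB_i$ is centered Gaussian with covariance at most $nI$. With probability at least $1-ne^{-m/2}$, all of them have norm at most $2\sqrt{mn}$. This bounds the initial residual and every $\eta$. We follow the run until a hypothesis of Lemma~\ref{lem:step}, or one of the estimates below, first fails. We show that each phase contracts $\|e\|_2$, and then that these contractions keep $|J|\ge n/2$.

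\emph{Phase 1.} Here $y'=0$ and $\|e\|_2>16m$. With probability $1-O(1/m)$ we have $\|g\|_2\le1.1\sqrt m$, and then
\[
\|y^+\|_2\le1.1\sqrt{m\|e\|_2}+2\lambda\|e\|_2\le\tfrac12\|e\|_2 .
\]
The phase has $O(1)$ rounds, and the norms $\|e\|_2$ sum to at most $4\sqrt{mn}$.

\emph{Phase 2.} Initially $\|e\|_2\le16m+\Delta\sqrt m\le17m$. The number $a=\Delta/\sqrt m$ does not depend on $m$. Let $\nu$ have density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$. Its Fisher information is $I(\nu)=\pi^2/a^2$. The laws $\nu_t=\nu*N(0,t)$ solve the continuity equation with velocity $-\frac12(\log\nu_t)'$. This velocity has $L^2(\nu_t)$ norm $\frac12\sqrt{I(\nu_t)}$, and convolution does not increase Fisher information. Integrating, as in~\cite{OV}, bounds the quadratic Wasserstein distance:
\begin{equation}\label{eq:w2}
W_2(\nu_t,\nu)\le\frac{\pi t}{2a}.
\end{equation}

The target $y'$ is a rearrangement of $\bar y$ and is independent of $g$. By the law of large numbers, the empirical law of the pairs $(y'_j/\sqrt m,g_j)$ converges in probability to $\nu\otimes N(0,1)$, both weakly and in second moments. It therefore converges in $W_2$. Since $\sigma^2/m\le17$, the empirical law of the coordinates of $(y'+\sigma g)/\sqrt m$ is within $o(1)$ of $\nu_{\sigma^2/m}$ in $W_2$, with probability $1-o(1)$.

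The distance from a vector to the nearest rearrangement of another is $\sqrt m$ times the $W_2$ distance between their empirical laws. By \eqref{eq:w2} and Lemma~\ref{lem:step},
\[
\|y^+-\textsc{Match}(y^+)\|_2\le\frac{\pi\sigma^2}{2a}+o(m)+2\lambda\|e\|_2\le\Big(\frac1{1+\varepsilon}+2\lambda+o(1)\Big)\|e\|_2\le\Big(1-\frac\varepsilon4\Big)\|e\|_2 .
\]
Here we used $2a\bar\rho=(1+\varepsilon)\pi$ and $\|e\|_2>R_0m$. As $R_0$ is a constant, the phase has $O(1)$ rounds. The norms $\|e\|_2$ sum to at most $68m/\varepsilon$.

\emph{Phase 3.} Since $\|\bar y\|_\infty\le\Delta$, this phase starts with $\|e\|_2\le R_0m$. Consider a round with $\|e\|_2=Rm$ and $R\le R_0<10^{-7}$. We have $\sigma\le\sqrt{Rm}$ and $\|y'\|_\infty\le\Delta'$, and $\Delta'$ then grows by $R^{1/4}\sqrt m$. The distance from $y^+$ to the enlarged cube is at most
\[
\sqrt{Rm\,T}+2\lambda Rm,\qquad\text{where }T=\sum_j\big(|g_j|-R^{-1/4}\big)_+^2 .
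\]
Put $\beta=\exp(-1/(2\sqrt R))\le R/32$. Shifting the normal density gives $\E T\le m\beta$ and $\operatorname{Var}T\le3m\beta$. By Chebyshev's inequality,
\[
\Pr(T>Rm/16)\le\frac{3072\,\beta}{R^2m}=O(1/m),
\]
uniformly in $R$. Outside this event, the new distance is at most $(\frac14+2\lambda)Rm\le\frac12\|e\|_2$.

The phase therefore has $O(\log m)$ rounds, and its norms $\|e\|_2$ sum to at most $m$. In total, $\Delta'$ grows by at most
\[
\frac{R_0^{1/4}\sqrt m}{1-2^{-1/4}}\le7R_0^{1/4}\sqrt m=\varepsilon\Delta .
\]

\emph{Column budget.} For small $\alpha_0$ we have $\Psi(\bar\rho+1)\ge\alpha^{1-\varepsilon}$. As long as the contractions hold, all blocks requested so far, including the current one, have total length at most
\[
\frac{8\sqrt{mn}}{\Psi(2)}+\frac{138m}{\varepsilon\alpha^{1-\varepsilon}}+O(\log m)\le\Big(\frac{8\sqrt\alpha}{\Psi(2)}+\frac{138\alpha^\varepsilon}{\varepsilon}\Big)n+O(\log m).
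\]
This is below $n/2$ for small $\alpha_0$ and large $n$. Every executed round also has $\|e\|_2\ge\varepsilon\Delta$ for large $m$. Hence the hypotheses of Lemma~\ref{lem:step} hold throughout, and the total failure probability is $o(1)+O((\log m)/m)$.

\emph{Output.} At termination,
\[
\|y\|_\infty\le\Delta'+\varepsilon\Delta\le(1+2\varepsilon)\Delta\le(1+5\varepsilon)\frac\pi{\sqrt8}\sqrt{\frac m{\log(1/\alpha)}} .
\]
The number of flips is at most $4\sqrt{mn}+69m/\varepsilon\le5\sqrt{mn}$ for small $\alpha_0$. Each column takes part in the initial product and in at most one block, and the sorts cost $O(m\log m)$ in all. The total work is $O(mn)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sbp}}]
Choose $\varepsilon\le\frac1{10}$ with $(1+5\varepsilon)^2c_0\pi^2/4<1$. Apply Theorem~\ref{thm:fast} with $p=\one/2$, and set $z=2x-\one$. Then $Bz=2(Bx-d)$, so
\[
\frac{\|Bz\|_\infty^2}n\le(1+5\varepsilon)^2\frac{\pi^2\alpha}{2\log(1/\alpha)} .
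\]
The right side increases with $\alpha$. At $\alpha=c_0\kappa^2\log(1/\kappa)$, it equals $(1+o(1))(1+5\varepsilon)^2c_0\pi^2\kappa^2/4$ as $\kappa\to0$. For small $\kappa_0$, this is below $\kappa^2$ and $\alpha<\alpha_0$.
\end{proof}

\end{document}
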